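\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\out}{\mathrm{out}}

\title{A Tractability Dichotomy for Distributionally Robust Two-stage Stochastic Programs with $\infty$-Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie (2019) showed that a distributionally robust two-stage stochastic program (DRTSP) over an $\infty$-Wasserstein ball, with random costs and random constraints, reduces to a linear program if the technology matrix has constant sign and the reference distance is $L_\infty$. This paper replaces the sign condition by one that is necessary and sufficient. Let $\kappa(T)$ be the number of regions into which the hyperplanes orthogonal to the columns of the technology matrix $T$ cut the nonnegative orthant. For every $T$ we give an exact reformulation with $\kappa(T)$ recourse problems per sample; Xie's theorem has $\kappa(T)=1$. We then prove that this is essentially optimal for each individual matrix. Every rational $T$ occurs in an instance of polynomial dimension whose linear reformulations all have size at least $\kappa(T)^{1-o(1)}$, up to a polynomial factor. With no complexity assumption, a class of technology matrices admits linear reformulations of polynomial size if and only if $\kappa$ is polynomially bounded on it, and the same holds for semidefinite reformulations. Under the Strong Exponential Time Hypothesis, the linear dependence of the running time on $\kappa(T)$ is also optimal. Finally, under the $L_p$ reference distance with rational $p<\infty$, the problem is NP-hard for every fixed nonzero technology matrix.

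\medskip\noindent\emph{Key words:} Distributionally Robust, Two-stage, Wasserstein Distance, Reformulation, Extension Complexity.
\end{abstract}

\section{Introduction}
\subsection{Setting}
We study the distributionally robust two-stage stochastic program (DRTSP)
\begin{equation}\label{sp}
v^*=\min_{x\in\X}\ c^\top x+\Z(x),\qquad \Z(x)=\sup_{\mathbb{P}\in\mathcal{P}}\mathbb{E}_{\mathbb{P}}[Z(x,\tilde\xi)],
\end{equation}
with $\X\subseteq\R^{n_1}$ and recourse function
\begin{equation}\label{rec}
Z(x,\xi)=\min_{y\in\R^{n_2}}\{(Q\xi_q+q)^\top y:\ T(x)\xi_T+Wy\ge h(x)\}.
\end{equation}
Here $\xi=(\xi_q,\xi_T)\in\Xi\subseteq\R^{m_1}\times\R^{m}$. The technology matrix $T(x)\in\R^{\ell\times m}$ and the vector $h(x)\in\R^\ell$ are affine in $x$. We are given samples $\zeta^j=(\zeta_q^j,\zeta_T^j)\in\Xi$, $j\in[N]$, a radius $\theta\geq0$, and a reference distance $\|\cdot\|_p$. The $\infty$-Wasserstein ball $\mathcal{P}$ consists of the distributions on $\Xi$ that can be coupled with the empirical distribution so that $\|\tilde\xi-\tilde\zeta\|_p\le\theta$ almost surely. Two assumptions are in force throughout.
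\begin{itemize}
\item (Sufficiently Expensive Recourse) The dual of \eqref{rec} has a feasible solution for each $\xi\in\Xi$.
\item (Product Support) $\Xi=\Xi_q\times\Xi_1\times\dots\times\Xi_m$, where $\Xi_q\subseteq\R^{m_1}$ is a polyhedron and each $\Xi_i\subseteq\R$ is a finite set or a closed, possibly unbounded, interval.
\end{itemize}
We speak of \emph{full support} if $\Xi=\R^{m_1}\times\R^m$.

The main theorem of Xie \cite[Theorem 1]{xie} assumes full support, $p=\infty$, and either $T(x)\ge0$ or $T(x)\le0$. It states that
\begin{equation}\label{xie}
\Z(x)=\frac1N\sum_{j\in[N]}\min_y\bigl\{(Q\zeta_q^j+q)^\top y+\theta\|Q^\top y\|_1:\ T(x)\zeta_T^j+Wy-\theta|T(x)|\e\ge h(x)\bigr\}.
\end{equation}
Call a column \emph{mixed} if it has a positive and a negative entry. Xie's proof works whenever no column is mixed, and we regard that case as known. Mixed columns are common: one arises whenever a random parameter enters an equality constraint, or raises one demand while lowering another. We determine which technology matrices can be allowed in such a theorem, and whether $p=\infty$ is needed.

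\subsection{Related Literature}
Three lines of work are relevant.
\begin{enumerate}[wide=0pt]
\item \emph{Exact reformulations.} Hanasusanto and Kuhn \cite{hk} gave copositive reformulations for $2$-Wasserstein balls and a linear one for a class of $1$-Wasserstein models. For the $\infty$-Wasserstein ball, Xie \cite[Theorems 2--4]{xie} also treated objective uncertainty alone for all $p$, constraint uncertainty alone for $p=1$, and binary supports. Bertsimas, Shtern and Sturt \cite{bss} gave an asymptotically exact approximation. Other results use the structure of the recourse problem. Long, Qi and Zhang \cite{lqz} exploit supermodularity, and Qi and Yang \cite{qy} generate dual extreme points. Lecl\`ere \cite{lec} characterizes the dual feasible sets and uncertainty sets for which affine rules are exact for all right-hand sides. Like \eqref{xie}, our reformulation places no structural condition on the recourse problem.

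\item \emph{Enumeration and hardness.} With fixed recourse, it suffices to consider the vertices of an uncertainty polytope \cite{bggn}. For the image of a box, these correspond to the regions of a hyperplane arrangement, which are polynomially many in fixed rank; see, e.g., \cite{or}. Evaluating $\Z(x)$ is NP-hard in general \cite[Proposition 5]{xie}. For the related problems of zonotope containment and norm maximization over zonotopes, Froese et al.\ \cite{fghs} and Das et al.\ \cite{das} showed that vertex enumeration is essentially optimal, as a function of the dimension, under the Exponential Time Hypothesis. These reductions construct a hard matrix. Here the matrix is prescribed, and hardness has to be derived from the number of its regions alone. This way of posing the question follows Grohe's classification of homomorphism problems \cite{grohe}.

\item \emph{Extension complexity.} Lower bounds on the size of formulations rest on the factorization theorems of \cite{yan,fmptw,gpt}. Nearly maximal gaps between rank and nonnegative rank were found by Kwan, Sauermann and Zhao \cite{ksz}, and superpolynomial semidefinite bounds by Lee, Raghavendra and Steurer \cite{lrs}. We transfer bounds of this kind to DRTSP with an arbitrary technology matrix.
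\end{enumerate}

\subsection{Contributions}
The results for $p=\infty$ are stated in terms of the region count $\kappa(T)$ of Definition~\ref{def}.
\begin{enumerate}
\item For any $T(x)$ and any product support, $\Z(x)$ is given exactly by $N\kappa(T(x))$ linear programs (Theorem~\ref{thm:upper}). This contains \eqref{xie}. It is polynomial for some matrices of full rank whose columns are all mixed. The proof uses the standard tools of item (ii) above.
\item Our main result is the converse. For every rational $\ell\times m$ matrix $T$, linear reformulations need size $\kappa(T)^{1-o(1)}/(\ell+m)^{O(1)}$ (Theorem~\ref{thm:size}). Polynomial growth of $\kappa$ is necessary and sufficient for linear, and also for semidefinite, reformulations of polynomial size (Corollary~\ref{cor}). These statements are unconditional.
\item Under the Strong Exponential Time Hypothesis, the factor $\kappa$ in the running time cannot be lowered to $\kappa^{1-\epsilon}$ on any constructible family on which $\kappa$ is superpolynomial (Theorem~\ref{thm:time}).
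\item For every rational $p\in[1,\infty)$ and every fixed rational $T\ne0$, evaluating $\Z(x)$ is NP-hard with one sample and one random cost parameter (Theorem~\ref{thm:p}).
\end{enumerate}
Items (ii) and (iii) come from one construction (Proposition~\ref{prop:sim}), which lets any matrix $T$ carry out an arbitrary search over about $\log_2\kappa(T)$ bits.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:up} gives the reformulations and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:sum} summarizes the results, and Section~\ref{sec:con} states what remains open.

\medskip\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and $(s)_+=\max\{s,0\}$. The vector of ones is $\e$, and $\F_2$ is the field with two elements. Absolute values of matrices and inequalities between vectors are entrywise. The columns of $T$ are $T_1,\dots,T_m$. Statements about running time assume rational data.

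\section{Preliminaries}\label{sec:pre}
We start from a known representation.

\begin{lemma}[{\cite[Lemma 1 and its proof]{xie}}]\label{lem:rep}
We have $\Z(x)=\frac1N\sum_{j\in[N]}\Z_j(x)$, where
\begin{align*}
\Z_j(x)&=\sup\{Z(x,\xi):\ \xi\in\Xi,\ \|\xi-\zeta^j\|_p\le\theta\},\\
Z(x,\xi)&=\sup\{(h(x)-T(x)\xi_T)^\top\pi:\ \pi\ge0,\ W^\top\pi=Q\xi_q+q\}.
\end{align*}
\end{lemma}

\begin{definition}\label{def}
For $T\in\R^{\ell\times m}$, let $\Sigma(T)$ be the set of $\sigma\in\{-1,1\}^m$ such that $\sigma_i=1$ whenever $T_i=0$, and the system
\begin{equation}\label{wit}
\pi\ge0,\qquad \sigma_iT_i^\top\pi\ge1\quad\text{for all $i$ with $T_i\ne0$}
\end{equation}
is feasible. Put $\kappa(T)=|\Sigma(T)|$. A set $S\subseteq\{-1,1\}^m$ \emph{covers} $T$ if for every $\pi\ge0$ some $\sigma\in S$ satisfies $\sigma_iT_i^\top\pi\ge0$ for all $i\in[m]$.
\end{definition}

\begin{lemma}\label{lem:sigma}
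Let $r(T)=\max_{\pi>0}\operatorname{rank}\{T_i:T_i^\top\pi=0\}$.
\begin{enumerate}
\item $\Sigma(T)$ covers $T$.
\item $\Sigma(T)$ can be listed by testing at most $2m\kappa(T)$ systems of the form \eqref{wit}.
\item $2^{r(T)}\le\kappa(T)\le\sum_{i\le r(T)}\binom mi$, and $r(T)$ is at most the rank of the mixed columns. Moreover, $\kappa(T)=1$ if and only if no column is mixed.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $\pi'>0$ orthogonal to no nonzero column. For $\pi\ge0$ and small $\epsilon>0$, the vector $\pi+\epsilon\pi'$ is orthogonal to no nonzero column, and $T_i^\top(\pi+\epsilon\pi')$ has the sign of $T_i^\top\pi$ whenever the latter is nonzero. A multiple of this vector solves \eqref{wit} for the required $\sigma$.

(ii) By (i), the prefixes of length $k$ of the members of $\Sigma(T)$ are exactly the members of $\Sigma([T_1,\dots,T_k])$. There are at most $\kappa(T)$ of them. For $k=0,\dots,m-1$, test both extensions of each prefix. This is the usual incremental enumeration; cf.\ \cite{rc}.

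(iii) If $r$ independent columns are orthogonal to $\pi>0$, small perturbations of $\pi$ produce all $2^r$ strict sign patterns on them. By (i), each pattern extends to a member of $\Sigma(T)$.

Conversely, suppose that $\Sigma(T)$ shows all sign patterns on a nonempty set $I\subseteq[m]$. Then the convex set $V=\{(T_i^\top\pi)_{i\in I}:\pi>0\}$ meets every open orthant of $\R^I$. It therefore lies in no closed half-space whose boundary contains $0$. Hence $0\in V$ and $V$ spans $\R^I$, so $|I|\le r(T)$. The Sauer--Shelah lemma \cite{sauer} gives the upper bound. The last two claims hold because a nonzero column is orthogonal to some $\pi>0$ exactly when it is mixed.
\end{proof}

An instance \emph{has technology $T$} if its technology matrix is constant in $x$ and consists of $T$ and any number of zero rows. Zero rows are constraints without random parameters, and they change neither $\Sigma(T)$ nor Xie's sign condition. For an instance with full support and polyhedral $\X$, the \emph{dimension} is the total number of variables, constraints, random parameters and samples. A \emph{linear reformulation of size $R$} represents
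\[
E=\{(x,\eta):x\in\X,\ \eta\ge\Z(x)\}
\]
as the linear image of a set described by linear equations and $R$ linear inequalities. A \emph{semidefinite reformulation of size $R$} uses one linear matrix inequality of order $R$ in place of the inequalities.

The nonnegative rank of a matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$. Its psd rank is the least $R$ such that $M_{ab}=\operatorname{tr}(A_aB_b)$ for positive semidefinite matrices $A_a,B_b$ of order $R$. We use the following published results.

\begin{property}\label{tools}
\begin{enumerate}
\item (Factorization, \cite{yan,fmptw,gpt}) Suppose a polytope of positive dimension has a linear (semidefinite) representation of size $R$ in the above sense. Then every matrix of slacks of valid inequalities at points of the polytope has nonnegative (psd) rank at most $R+1$.
\item (Knapsack Matrix, \cite[Theorems 1.8 and 1.12]{lrs}, the latter due to Grigoriev) For each odd $d$ there is $c_d>0$ with the following property. For $L\ge2d$, the matrix with entries $(\sum_{\alpha\in A}b_\alpha-d/2)^2-1/4$, indexed by the $d$-subsets $A\subseteq[L]$ and by $b\in\{0,1\}^L$, has psd rank at least $c_d(L/\log L)^{(d-1)/4}$.
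\item (Separation, \cite{gls}) A linear program in polynomially many variables, whose objective and constraints each have polynomial encoding length, can be solved in polynomial time given a separation oracle.
\end{enumerate}
\end{property}

\section{Tractable Reformulations with $L_\infty$ Reference Distance}\label{sec:up}
For $j\in[N]$, let
\[
U_j=\{\xi_q\in\Xi_q:\|\xi_q-\zeta_q^j\|_\infty\le\theta\},\qquad f_j(y)=\max_{\xi_q\in U_j}(Q\xi_q+q)^\top y.
\]
For $\sigma\in\{-1,1\}^m$, define $\xi^{j\sigma}\in\R^m$ as follows. Its $i$th entry is the smallest element of $\Xi_i\cap[\zeta^j_{Ti}-\theta,\zeta^j_{Ti}+\theta]$ if $\sigma_i=1$, and the largest if $\sigma_i=-1$. With full support,
\[
f_j(y)=(Q\zeta_q^j+q)^\top y+\theta\|Q^\top y\|_1,\qquad \xi^{j\sigma}=\zeta_T^j-\theta\sigma.
\]

\begin{theorem}\label{thm:upper}
Let $p=\infty$, and let $S$ cover $T(x)$; for example, $S=\Sigma(T(x))$. Then
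\begin{equation}\label{main}
\Z(x)=\frac1N\sum_{j\in[N]}\max_{\sigma\in S}\ \min_y\bigl\{f_j(y):\ T(x)\xi^{j\sigma}+Wy\ge h(x)\bigr\}.
\end{equation}
In particular, $\Z(x)$ can be computed in time $\kappa(T(x))$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Fix $j$. Since $p=\infty$, the vector $\xi_q$ and the entries of $\xi_T$ vary independently in the definition of $\Z_j(x)$. Given $\pi\ge0$, choose $\sigma\in S$ with $\sigma_iT_i(x)^\top\pi\ge0$ for all $i$. Then $\xi^{j\sigma}$ minimizes $\pi^\top T(x)\xi_T$ over the admissible $\xi_T$. By Lemma~\ref{lem:rep},
\[
\Z_j(x)=\max_{\sigma\in S}\ \sup_{\xi_q\in U_j}Z\bigl(x,(\xi_q,\xi^{j\sigma})\bigr).
\]
Fix $\sigma$, and let $Y=\{y:T(x)\xi^{j\sigma}+Wy\ge h(x)\}$. If $Y$ is empty, this supremum and the minimum in \eqref{main} are both $+\infty$. Otherwise, since $U_j$ is a nonempty polytope, the minimax theorem gives
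\[
\sup_{\xi_q\in U_j}\inf_{y\in Y}(Q\xi_q+q)^\top y=\inf_{y\in Y}f_j(y).
\]
The last problem becomes a linear program after dualizing the maximum in $f_j$. It is bounded below by the recourse assumption, so its value is attained. The running time follows from Lemma~\ref{lem:sigma}(ii).
\end{proof}

Three remarks relate Theorem~\ref{thm:upper} to the earlier results.
\begin{enumerate}
\item If no column is mixed, then $\Sigma(T(x))=\{\sigma\}$ with $T(x)\sigma=|T(x)|\e$. Thus \eqref{main} gives \eqref{xie} for full support, and \cite[Theorem 4(i)]{xie} for $\Xi_i=\{0,1\}$.
\item Formula \eqref{xie} itself extends to no other matrix. Take $W=I$, $q=\e$, $Q=0$, $h=0$, one sample at the origin, and $\theta>0$. Then $\Z(x)=\theta\|T^\top\e\|_1$. The right side of \eqref{xie} is $\theta\e^\top|T|\e$, which is larger as soon as one column is mixed.
\item The condition $\kappa(T)\le K$ can be checked in time $K$ times a polynomial, by stopping the enumeration once there are more than $K$ prefixes of one length.
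\end{enumerate}

We now include the first stage.

\begin{proposition}\label{prop:det}
Let $p=\infty$.
\begin{enumerate}
\item If $S$ covers $T(x)$ for all $x\in\X$, then
\begin{align*}
v^*=\min_{x\in\X,\eta,y}\quad&c^\top x+\frac1N\sum_{j\in[N]}\eta_j\\
\mathrm{s.t.}\quad&\eta_j\ge f_j(y^{j\sigma}),\quad T(x)\xi^{j\sigma}+Wy^{j\sigma}\ge h(x),\qquad j\in[N],\ \sigma\in S.
\end{align*}
With full support, these constraints can be written with $N|S|(\ell+2m_1+1)$ linear inequalities.
\item If $\X$ is a polyhedron and $\kappa(T(x))\le K$ for all $x\in\X$, then DRTSP can be solved in time $K$ times a polynomial in the input length. No common cover is needed.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is the epigraph form of \eqref{main}, with $2m_1$ inequalities for each term $\|Q^\top y^{j\sigma}\|_1$.

For (ii), let $\Pi_j=\{\pi\ge0:W^\top\pi\in QU_j+q\}$. This nonempty pointed polyhedron is a projection of an explicitly given one, so its vertices and extreme rays have polynomial encoding length. We have $\eta_j\ge\Z_j(x)$ if and only if, for all $\sigma\in\{-1,1\}^m$, the quantity $(h(x)-T(x)\xi^{j\sigma})^\top\pi$ is at most $\eta_j$ at each vertex $\pi$ and at most $0$ at each extreme ray $\pi$. These constraints are linear in $(x,\eta)$.

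To separate a point $(x,\eta)$, first test whether $x\in\X$. If so, the proof of Theorem~\ref{thm:upper} shows that only $\sigma\in\Sigma(T(x))$ need be checked. List this set and solve at most $NK$ linear programs over the sets $\Pi_j$. Property~\ref{tools}(iii) completes the proof.
\end{proof}

\begin{example}[Facility location with demand factors]
Let the shipments $y\geq0$ satisfy $\sum_sy_{is}\ge d_i+(B\phi)_i$ for each customer $i$, and $\sum_iy_{is}\le C_s\delta_sx_s$ for each facility $s$ with capacity $C_s\ge0$ and opening decision $x_s\in\{0,1\}$. The costs, the demands $d$, the binary availabilities $\delta$ and the factors $\phi\in\R^k$ are random, and the loadings $B$ have arbitrary signs. The columns of $d$ are nonpositive and those of $\delta$ are nonnegative. Hence $S=\{-\e\}\times\{\e\}\times\Sigma(-B)$ covers $T(x)$ for all $x$. Proposition~\ref{prop:det}(i) gives an exact mixed-integer linear program, of polynomial size when $B$ has bounded rank.
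\end{example}

\begin{example}[Full rank]\label{ex:full}
Let $T=\e\e^\top-kI\in\R^{m\times m}$ with an integer $2\le k<m$. This matrix is nonsingular and all its columns are mixed. If $\pi\geq0$ and $\e^\top\pi=1$, then $T_i^\top\pi<0$ means $\pi_i>1/k$. So $\Sigma(T)$ consists of the vectors with fewer than $k$ negative entries, and $\kappa(T)=\sum_{i<k}\binom mi$. This is polynomial for fixed $k$.
\end{example}

\section{Complexity Analysis}\label{sec:low}
All instances in this section have full support, as in \eqref{xie}. We take $p=\infty$ except in Section~\ref{sec:p}.

\subsection{Simulating a Circuit with a Given Technology Matrix}
Nothing is known about $\Sigma(T)$ except its cardinality. We therefore first map it onto a full Boolean cube. The existence statement below and its halving argument are from the work of Alon et al.\ \cite{alon} on linear hashing. We give the proof because we also need the running time.

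\begin{lemma}\label{lem:hash}
Let $S\subseteq\F_2^m$ and $n\ge1$ satisfy $n2^n\le|S|$. A linear map $H:\F_2^m\to\F_2^n$ with $H(S)=\F_2^n$ exists, and can be found in time polynomial in $|S|$ and $m$.
\end{lemma}
\begin{proof}
For $A\subseteq\F_2^k$, put $\beta(A)=1-|A|/2^k$. For $v\ne0$, let $H_v:\F_2^k\to\F_2^{k-1}$ be linear with kernel $\{0,v\}$. Then $\beta(H_v(A))=\beta(A\cup(A+v))$. The right side has mean $\beta(A)^2$ over all $v\in\F_2^k$, and it is largest at $v=0$. So the best $v\ne0$ gives $\beta(H_v(A))\le\beta(A)^2$.

Starting from $S$, take $m-n$ such steps. The final set $A\subseteq\F_2^n$ satisfies
\[
\beta(A)\le(1-|S|/2^m)^{2^{m-n}}\le\exp(-|S|/2^n)\le\exp(-n)<2^{-n},
\]
so $A=\F_2^n$. In each step a best $v$ is found by trying $\min\{2^k-1,|A|^2+1\}$ nonzero vectors. Either these are all the candidates, or one of them lies outside $A+A$ and is therefore optimal.
\end{proof}

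We identify $\sigma\in\Sigma(T)$ with $(\e+\sigma)/2\in\{0,1\}^m=\F_2^m$.

\begin{proposition}\label{prop:sim}
Let $T\in\mathbb{Q}^{\ell\times m}$, let $\theta>0$ be rational, and let the linear map $H$ send $\Sigma(T)$ onto $\F_2^n$, where $n\geq1$. Let $C:\{0,1\}^n\to\{0,1\}^k$ be a Boolean circuit of size $|C|$. From $(T,\theta,H,C)$ one can construct in polynomial time an instance with technology $T$, radius $\theta$, $N=1$, $Q=0$, $\X=[-1,1]^k$ and dimension $O(\ell+mn+k+|C|)$. Its recourse function is finite everywhere, and
\begin{equation}\label{sim}
\Z(x)=\max_{a\in\{0,1\}^n}x^\top C(a)\qquad\text{for all }x\in\X.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: relaxing the circuit.} Write $z\mapsto C(Hz)$ as a circuit with $m$ inputs and $s=O(mn+|C|)$ NAND gates. Introduce $w\in[0,1]^{m+s}$, with $w_1,\dots,w_m$ for the inputs and one entry for each gate. Let $w_\out\in\R^k$ list the outputs. For a gate $g$ with inputs $g'$ and $g''$, impose
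\begin{equation}\label{gate}
w_g\ge1-w_{g'},\qquad w_g\ge1-w_{g''},\qquad w_g\le2-w_{g'}-w_{g''}.
\end{equation}
Every true evaluation of the circuit satisfies \eqref{gate}.

Given any solution $w$, put $\delta=\max_{i\le m}\min\{w_i,1-w_i\}$. Round the inputs to a nearest binary vector, and let $\hat w$ be the true evaluation at that vector. If $\hat w_g=1$, one of the first two inequalities bounds $|w_g-\hat w_g|$ by the error at an input of $g$. If $\hat w_g=0$, the third bounds it by the sum of the two input errors. By induction,
\begin{equation}\label{err}
\|w-\hat w\|_\infty\le2^s\delta.
\end{equation}

\emph{Step 2: the instance.} A feasible rational system has a solution of polynomial encoding length \cite[Chapter 10]{sch}. So we can compute from $T$, in polynomial time, a number $M$ such that for each $\sigma\in\Sigma(T)$ system \eqref{wit} has a solution $\pi^\sigma$ with $\e^\top\pi^\sigma+\|T^\top\pi^\sigma\|_1\le M$.

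Put $K=k2^s/\theta$. Let $P$ be the polytope of all $(\pi,u^+,u^-,w)\ge0$ that satisfy $w\le\e$, \eqref{gate}, and
\begin{gather*}
T^\top\pi=u^+-u^-,\qquad \e^\top\pi+\e^\top(u^++u^-)\le KM,\\
u_i^+\ge Kw_i,\quad u_i^-\ge K(1-w_i)\quad\text{if }T_i\ne0,\qquad\quad w_i=1\quad\text{if }T_i=0.
\end{gather*}
After adding slack variables, $P$ takes the form $\{\bar\pi\ge0:W^\top\bar\pi=q\}$, where $\pi$ forms the first $\ell$ entries of $\bar\pi$. This defines $W$ and $q$. Append to $T$ one zero row for each further entry of $\bar\pi$. Define $h(x)$ by
\[
h(x)^\top\bar\pi=x^\top w_\out-\theta\e^\top(u^++u^-),
\]
and take $m_1=1$, $Q=0$ and $\zeta^1=0$.

Step 3 shows that $P\neq\emptyset$. As $P$ is bounded, the recourse function is finite everywhere. By Lemma~\ref{lem:rep}, $\Z(x)$ is the maximum over $P$ of
\[
\Psi=h(x)^\top\bar\pi+\theta\|T^\top\pi\|_1=x^\top w_\out-2\theta\sum_{i\in[m]}\min\{u_i^+,u_i^-\}.
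\]

\emph{Step 3: the value.} Given $a\in\{0,1\}^n$, choose $\sigma\in\Sigma(T)$ that $H$ sends to $a$. Let $\pi=K\pi^\sigma$, let $u^+$ and $u^-$ be the positive and negative parts of $T^\top\pi$, and let $w$ be the true evaluation at $(\e+\sigma)/2$. This point lies in $P$ and has $\Psi=x^\top C(a)$.

Conversely, take any point of $P$. Its constraints give $\sum_i\min\{u_i^+,u_i^-\}\ge K\delta$. By \eqref{err} and $\|x\|_1\le k$,
\[
\Psi\le x^\top\hat w_\out+k2^s\delta-2\theta K\delta\le x^\top\hat w_\out.
\]
Finally, $\hat w_\out=C(a)$ for some $a\in\{0,1\}^n$, whether or not the rounded input belongs to $\Sigma(T)$. This proves \eqref{sim}.
\end{proof}

\subsection{Lower Bound I: Size of Reformulations}
We need a matrix with simple entries whose nonnegative rank is close to its number of rows. Bounds of this strength for related matrices appear in \cite{ksz} and \cite[Section 7]{lrs}. The proof below is a weighted form of the inductions of Kaibel and Weltge \cite{kw} and Fawzi and Parrilo \cite{fp}.

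For $a\in[L]^d$ and $b=(b_1,\dots,b_d)$ with $b_i:[L]\to\{0,1\}$, write $\langle a,b\rangle=\sum_{i\le d}b_i(a_i)$.

\begin{lemma}\label{lem:rect}
If $L=2^t$ for an integer $t\geq1$, the matrix with entries $(\langle a,b\rangle-1)^2$ has nonnegative rank at least $\bigl(L/(2t+2)\bigr)^d$.
\end{lemma}
\begin{proof}
Call a rectangle $\mathcal R=A\times B$ \emph{valid} if it contains no pair with $\langle a,b\rangle=1$. Let $\mu_d(\mathcal R)$ be the probability that a uniformly random pair lies in $\mathcal R$ and has $\langle a,b\rangle=0$. The supports of the terms of a nonnegative rank-one decomposition are valid rectangles. They cover the event $\langle a,b\rangle=0$, which has probability $2^{-d}$. It therefore suffices to prove $\mu_d(\mathcal R)\le((t+1)/L)^d$ for valid $\mathcal R$.

This is clear for $d=0$. For $d\ge1$, write $a=(a',\alpha)$ and $b=(b',\beta)$, and set
\begin{align*}
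\mathcal R_\alpha&=\{a':(a',\alpha)\in A\}\times\{b':(b',\beta)\in B\text{ for some $\beta$ with }\beta(\alpha)=0\},\\
\mathcal R^\beta&=\{a':(a',\alpha)\in A\text{ for some $\alpha$ with }\beta(\alpha)=0\}\times\{b':(b',\beta)\in B\}.
\end{align*}
These are valid rectangles for $d-1$.

Fix $(a',b')$ with $\langle a',b'\rangle=0$. Let $A'=\{\alpha:(a',\alpha)\in A\}$ and $B'=\{\beta:(b',\beta)\in B\}$, with densities $u=|A'|/L$ and $v=|B'|/2^L$. Suppose both sets are nonempty. Validity forces $\beta(\alpha)=0$ on $A'\times B'$. Hence $(a',b')$ lies in $\mathcal R_\alpha$ for all $\alpha\in A'$ and in $\mathcal R^\beta$ for all $\beta\in B'$. Also $v\le2^{-|A'|}$, so $u\le t/L$ or $v\le1/L$. It follows that
\[
uv\le\frac tLv+\frac1Lu\le\frac tL\Pr_\beta[(a',b')\in\mathcal R^\beta]+\frac1L\Pr_\alpha[(a',b')\in\mathcal R_\alpha].
\]
The outer inequality also holds if $A'$ or $B'$ is empty. Averaging over $(a',b')$ gives
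\[
\mu_d(\mathcal R)\le\frac tL\,\mathbb{E}_\beta\,\mu_{d-1}(\mathcal R^\beta)+\frac1L\,\mathbb{E}_\alpha\,\mu_{d-1}(\mathcal R_\alpha),
\]
which completes the induction.
\end{proof}

\begin{theorem}\label{thm:size}
Let $T\in\mathbb{Q}^{\ell\times m}$ be any matrix with $\lambda:=\ell+m\ge8$ and $\kappa(T)\ge\lambda^2$, and let $\theta>0$ be rational. There is an instance with technology $T$, radius $\theta$, $N=1$, $Q=0$, dimension $O(\lambda^4)$, and encoding length polynomial in that of $(T,\theta)$, for which the following hold.
\begin{enumerate}
\item Every linear reformulation has size at least
\[
\Bigl(\frac{\kappa(T)}{\lambda^2}\Bigr)^{1-\gamma}-2,\qquad\text{where }t=\lfloor\log_2\lambda\rfloor\text{ and }\gamma=\frac{\log_2(2t+2)}{t}=O\Bigl(\frac{\log\log\lambda}{\log\lambda}\Bigr).
\]
\item If $d$ is odd, $\lambda\ge4d$ and $\kappa(T)\ge\lambda^{d+1}$, then every semidefinite reformulation has size at least $c'_d(\lambda/\log\lambda)^{(d-1)/4}-2$, where $c_d'>0$ depends only on $d$.
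\end{enumerate}
\end{theorem}
\begin{proof}
Put $\kappa=\kappa(T)$ and $L=2^t\in(\lambda/2,\lambda]$. Let $D\ge1$ be the largest integer with $L^D\le\kappa/\lambda$, and let $n=Dt$. Then $L^D\ge\kappa/\lambda^2$. Since $2^n\le\kappa\le2^m$, we have $n\le\lambda$, and hence $n2^n\le\kappa$. Lemma~\ref{lem:hash} supplies $H$.

Identify $\{0,1\}^n$ with $[L]^D$. Let $C(a)$ list the indicators of the events ``$a_i=\alpha$ and $a_{i'}=\alpha'$'' for all $i,i'\in[D]$ and $\alpha,\alpha'\in[L]$. This circuit has $k=(DL)^2\le\lambda^4$ outputs and size $O(\lambda^4)$. Take the instance of Proposition~\ref{prop:sim}.

Let $d\le D$, and let $g$ be a quadratic polynomial that is nonnegative on the integers. For $b=(b_1,\dots,b_d)$, form $\langle a,b\rangle$ from the first $d$ entries of $a$. Each of $1$, $\langle a,b\rangle$ and $\langle a,b\rangle^2$ is a linear function of $C(a)$. So, for small $\epsilon>0$, there are points $x_b\in\X$ with
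\[
-x_b^\top C(a)=\epsilon\,g(\langle a,b\rangle)\qquad\text{for all $a$ and $b$}.
\]
By \eqref{sim}, $\Z(x_b)\le0$. Thus $(x_b,0)$ lies in the full-dimensional polytope $E\cap\{\eta\le k+1\}$. The inequality $\eta-x^\top C(a)\ge0$ is valid for this polytope, and its slack at $(x_b,0)$ is $\epsilon g(\langle a,b\rangle)$.

A reformulation of size $R$ gives a representation of the polytope of size $R+1$. By Property~\ref{tools}(i), the matrix $g(\langle a,b\rangle)$ then has nonnegative rank, respectively psd rank, at most $R+2$.

For (i), take $d=D$ and $g(s)=(s-1)^2$. Since $t\ge3$, we have $\gamma\le1$. Lemma~\ref{lem:rect} gives $R+2\ge(L^D)^{1-\gamma}\ge(\kappa/\lambda^2)^{1-\gamma}$.

For (ii), the hypotheses give $d\le D$ and $L\ge2d$. Take $g(s)=(s-d/2)^2-1/4$. The rows with $a_1<\dots<a_d$ and the columns with $b_1=\dots=b_d$ contain the matrix of Property~\ref{tools}(ii), and the bound follows.
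\end{proof}

Proposition~\ref{prop:det}(i) gives the same instance a linear reformulation of size $\kappa(T)\lambda^{O(1)}$. For every matrix, the upper and lower bounds thus agree up to a factor $\kappa(T)^{\gamma}\lambda^{O(1)}$. This yields the dichotomy.

\begin{corollary}\label{cor}
Let $\mathcal T$ be any class of rational matrices. Consider all instances with technology in $\mathcal T$, full support, $p=\infty$ and polyhedral $\X$. The following are equivalent.
\begin{enumerate}
\item On $\mathcal T$, $\kappa(T)$ is bounded by a polynomial in the numbers of rows and columns of $T$.
\item The instances have linear reformulations of size polynomial in their dimension.
\item The instances have semidefinite reformulations of size polynomial in their dimension.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, the constraints of Proposition~\ref{prop:det}(i) with $S=\Sigma(T)$, together with $x\in\X$ and $\eta\ge\frac1N\sum_j\eta_j$, project onto $E$. So (i) implies (ii). Diagonal matrix inequalities show that (ii) implies (iii).

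Assume (iii). Then the instances of Theorem~\ref{thm:size} have semidefinite reformulations of size $O(\lambda^c)$ for a fixed $c$. Choose an odd $d$ with $(d-1)/4>c$. By Theorem~\ref{thm:size}(ii), $\kappa(T)<\lambda^{d+1}$ for all $T\in\mathcal T$ with $\lambda$ large enough. For the remaining matrices, $\kappa(T)\le2^\lambda$ is bounded.
\end{proof}

\subsection{Lower Bound II: Running Time}
Xie \cite{xie} defines tractability by the time needed to evaluate $\Z(x)$. The same parameter governs this notion. The Strong Exponential Time Hypothesis (SETH) \cite{ip} says that there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

Call a sequence of rational matrices $T^{(n)}$ \emph{constructibly superpolynomial} if $T^{(n)}$ can be computed in time $2^{O(n)}$, has encoding length $2^{o(n)}$, and satisfies $\log\kappa(T^{(n)})=\Theta(n)$. This allows superpolynomial growth of $\kappa$ that is very slow, and it imposes no structure on the matrices. One such sequence is Example~\ref{ex:full} with $k=\lceil\sqrt n\rceil$ and $m=2^k$.

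\begin{theorem}\label{thm:time}
Assume SETH. Let $(T^{(n)})$ be constructibly superpolynomial, and let $\epsilon\in(0,1]$. No algorithm evaluates $\Z(x)$, for all $n$ and all instances with technology $T^{(n)}$, in time $\kappa(T^{(n)})^{1-\epsilon}$ times a polynomial in the input length. This holds even if $N=1$, $Q=0$, $\theta=1$, and the value is known to be $0$ or $1$.
\end{theorem}
\begin{proof}
Suppose such an algorithm exists. Let $\Phi$ be a CNF formula of fixed width in $\nu$ variables, with $\nu$ large. Put $T=T^{(\lfloor\beta\nu\rfloor)}$ and $\kappa=\kappa(T)$, and let $n$ be the largest integer with $n2^n\le\kappa$.

By Lemmas~\ref{lem:sigma}(ii) and~\ref{lem:hash}, we can compute $T$, $\Sigma(T)$ and a linear map $H$ of $\Sigma(T)$ onto $\F_2^n$ in time $2^{O(\beta\nu)}$. Fix $\beta>0$ so small that this time and $\kappa$ are both at most $2^{\nu/2}$. Since $\kappa<(n+1)2^{n+1}$, we have $\beta'\nu\le n\le\nu/2$ for some $\beta'>0$ that depends only on the sequence.

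For each assignment of the last $\nu-n$ variables, let $C$ be the one-output circuit that evaluates $\Phi$ on the first $n$ variables. The instance of Proposition~\ref{prop:sim} is built in time $2^{o(\nu)}$. It has $\Z(1)=1$ if $C$ is satisfiable, and $\Z(1)=0$ otherwise. We have therefore decided $\Phi$ in time
\[
2^{\nu/2}+2^{\nu-n}\kappa^{1-\epsilon}2^{o(\nu)}\le2^{\nu/2}+2^{(1-\epsilon\beta'+o(1))\nu}.
\]
As $\beta'$ does not depend on the clause width, this contradicts SETH.
\end{proof}

Since the value is $0$ or $1$, the same bound applies to approximating $\Z(x)$ within any finite ratio.

\subsection{Lower Bound III: $L_p$ Reference Distance with $p<\infty$}\label{sec:p}
For $p<\infty$, the costs and the constraints share one perturbation budget. We show that this alone makes the problem hard. Related low-dimensional hardness results are those of Pardalos and Vavasis \cite{pv} for quadratic programs with one negative eigenvalue, and of Sugishita and Carvalho \cite{sc} for bilevel programs with one upper-level variable. Like the latter, we encode an assignment in one scalar. We do so with the sawtooth approximation of the square function \cite{yar}.

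\begin{theorem}\label{thm:p}
Fix a rational $p\in[1,\infty)$, a rational $\theta>0$ and any rational matrix $T\ne0$. Evaluating $\Z(x)$ is NP-hard for instances with technology $T$, $N=m_1=1$, and a recourse function that is finite everywhere.
\end{theorem}
\begin{proof}
Let $\Phi$ be a CNF formula in $n$ variables with exactly three literals per clause, and put $\epsilon=8^{-n}/24$.

\emph{Step 1: a sawtooth inequality.} Let $\Lambda(u)=\min\{2u,2-2u\}$, with iterates $\Lambda^i$. Define
\begin{gather*}
G=\{g\in[0,1]^{\{0,\dots,n\}}:g_i\le\Lambda(g_{i-1})\text{ for }i\in[n]\},\\
F(g)=g_0-\sum_{i\in[n]}4^{-i}g_i,\qquad f(u)=u-\sum_{i\in[n]}4^{-i}\Lambda^i(u).
\end{gather*}
The set $G$ is a polytope. Since $\Lambda^i$ is $2^i$-Lipschitz, $f$ is nondecreasing and $2$-Lipschitz on $[0,1]$.

For $g\in G$, put $r_i=\Lambda(g_{i-1})-g_i\ge0$. Let $g^{(i)}$ agree with $g$ up to index $i$ and continue by iterating $\Lambda$. Passing from $g^{(i-1)}$ to $g^{(i)}$ lowers entry $i$ by $r_i$ and changes entry $i+j$ by at most $2^jr_i$. So $F$ increases by at least $4^{-i}r_i(1-\sum_{j=1}^{n-i}2^{-j})\ge4^{-n}r_i$. Summing over $i$ gives
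\begin{equation}\label{saw}
F(g)\ge f(g_0)+4^{-n}\sum_{i\in[n]}r_i,
\end{equation}
with equality if all $r_i$ vanish.

\emph{Step 2: two convex functions of one variable.} Let $G_\Phi$ be the set of $(g,z)\in G\times[0,1]^n$ such that the literal values ($z_i$ or $1-z_i$) of each clause sum to at least $1$, and
\begin{equation}\label{bits}
2g_{i-1}-g_i\ge2^{-n}z_i,\qquad 2-2g_{i-1}-g_i\ge2^{-n}(1-z_i),\qquad i\in[n].
\end{equation}
It contains the point with all entries $1/2$. For $s,t\in\R$, set
\[
\varphi(s)=\min_{g\in G}\{F(g)+2(s-g_0)_+\},\qquad\psi(t)=\min_{(g,z)\in G_\Phi}\{F(g)+2(t-g_0)_+\}.
\]
Both functions are finite, nondecreasing and $2$-Lipschitz. By \eqref{saw}, $\varphi(s)=\min_{u\in[0,1]}\{f(u)+2(s-u)_+\}$, so $\varphi=f$ on $[0,1]$.

Suppose $\Phi$ is unsatisfiable. Then each $(g,z)\in G_\Phi$ has $\min\{z_i,1-z_i\}\ge1/3$ for some $i$. Otherwise every clause would have a literal of value above $2/3$, and rounding $z$ would satisfy $\Phi$. By \eqref{bits}, $r_i\ge2^{-n}/3$ for this $i$. Now \eqref{saw} gives
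\begin{equation}\label{no}
\psi(t)\ge\varphi(t)+8\epsilon\qquad\text{for all }t\in\R.
\end{equation}

Suppose instead that $z\in\{0,1\}^n$ satisfies $\Phi$. Put $g_n=1/2$. Recursively, put $g_{i-1}=g_i/2$ if $z_i=0$, and $g_{i-1}=1-g_i/2$ if $z_i=1$. For $i\ge1$, $g_i$ is a multiple of $2^{-n}$ in $(0,1)$. In \eqref{bits}, the inequality with zero right side is tight, and the other has left side $2-2g_i\ge2^{-n}$. Hence $(g,z)\in G_\Phi$ and all $r_i$ vanish. Therefore
\begin{equation}\label{yes}
\psi(u)\le\varphi(u)\qquad\text{for }u=g_0\in[0,1].
\end{equation}

\emph{Step 3: magnifying an arc of the ball.} Let $\tau^\top$ be a nonzero row of $T$, and let $\rho$ be the norm of $\tau$ dual to $\|\cdot\|_p$. As $\xi$ ranges over $\|\xi\|_p\le\theta$, the pair $(a,b)=(-\tau^\top\xi_T,\xi_q)$ ranges over
\[
\mathcal D=\{(a,b):|a/\rho|^p+|b|^p\le\theta^p\}.
\]
The upper boundary $\omega(a)=(\theta^p-|a/\rho|^p)^{1/p}$ is concave. On $(0,\rho\theta)$ it is smooth with negative derivative. Fix a rational $a_0$ in this interval, and put $\mu=-\omega'(a_0)$. For $\eta>0$, define
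\[
s=\frac{a-a_0}{\eta},\qquad t^*=\frac{\omega(a_0)-b}{\mu\eta}.
\]
By concavity, $s\le t^*$ on $\mathcal D$. For $u\in[0,1]$ and small $\eta$, the point $(a_0+\eta u,\omega(a_0+\eta u))\in\mathcal D$ has $s=u$ and, by Taylor's theorem, $t^*\le u+O(\eta)$ uniformly in $u$. Choose $\eta=2^{-O(n)}$, a power of two, so that this error is at most $\epsilon/2$.

The constants $\omega(a_0)/\mu$ and $1/\mu$ are fixed algebraic numbers. Rounding them to $O(n)$ bits gives, in polynomial time, a rational affine function $t$ of $b$ with $|t-t^*|\le\epsilon/2$ on $\mathcal D$. Thus $s\le t+\epsilon$ on $\mathcal D$, and for each $u\in[0,1]$ some point of $\mathcal D$ has $s=u$ and $t\le u+\epsilon$.

\emph{Step 4: the instance.} In the linear program for $\psi(t)$, the parameter $t$ occurs only on the right-hand side. Its dual gives $\psi(t)=\max_{y\in Y}(c_0+tc_1)^\top y$, with explicit vectors $c_0,c_1$ and an explicit polyhedron $Y$ independent of $t$. Hence
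\[
\varphi(s)-\psi(t)=\min\bigl\{F(g)+2v-(c_0+tc_1)^\top y:\ g\in G,\ y\in Y,\ v\ge0,\ \tau^\top\xi_T+\eta(v+g_0)\ge-a_0\bigr\}.
\]
The costs are affine in $\xi_q$, and $\xi_T$ occurs only through the row $\tau^\top$. For each other row $\bar\tau^\top$ of $T$, add the constraint $\bar\tau^\top\xi_T+\bar y\ge0$ with a new free variable $\bar y$ of cost zero. This is a recourse problem with technology $T$. Its value is finite for all $\xi$, so its dual is always feasible.

With one sample at the origin, $\Z(x)=\max_{\mathcal D}\{\varphi(s)-\psi(t)\}$. If $\Phi$ is unsatisfiable, \eqref{no} and Step 3 give $\Z(x)\le2\epsilon-8\epsilon=-6\epsilon$. If $\Phi$ is satisfiable, \eqref{yes} and Step 3 give $\Z(x)\ge-2\epsilon$.
\end{proof}

Two remarks compare Theorem~\ref{thm:p} with \cite{xie}.
\begin{enumerate}
\item It applies to the $1\times1$ matrix $T=(1)$. The sign condition then holds, and there are only two random parameters. In \cite[Proposition 5]{xie}, the columns are mixed and their number grows.
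\item It includes $p=1$. For this distance, objective uncertainty alone and constraint uncertainty alone are both tractable \cite[Theorems 2 and 3]{xie}.
\end{enumerate}

\section{Summary of Main Results and Formulation Recommendations}\label{sec:sum}
Table~\ref{tab} gives the classification for full support, when costs and constraints may both be random.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
Distance & Technology & Result & Reference\\\hline
$p=\infty$ & $\kappa=1$ & one linear program per sample & \cite[Theorem 1]{xie}\\
$p=\infty$ & $\kappa$ polynomial & polynomial size and time & Theorem~\ref{thm:upper}, Proposition~\ref{prop:det}\\
$p=\infty$ & $\kappa$ superpolynomial & no polynomial-size LP or SDP & Theorem~\ref{thm:size}, Corollary~\ref{cor}\\
$p=\infty$ & same, constructibly & no $\kappa^{1-\epsilon}\cdot\mathrm{poly}$ time (SETH) & Theorem~\ref{thm:time}\\\hline
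rational $p<\infty$ & $T=0$ & conic program & \cite[Theorem 2]{xie}\\
rational $p<\infty$ & any $T\ne0$ & NP-hard & Theorem~\ref{thm:p}\\\hline
\end{tabular}
\caption{Tractability of DRTSP in terms of the technology matrix.}\label{tab}
\end{table}

For a model with both kinds of uncertainty, this suggests choosing $p=\infty$ and running the enumeration of Lemma~\ref{lem:sigma}. If it finds few regions, Proposition~\ref{prop:det} applies. If it finds many, a compact exact formulation has to use more than the technology matrix, for example the structure of $W$ as in \cite{lqz,lec}.

\section{Conclusion}\label{sec:con}
The sign condition behind \eqref{xie} is the case $\kappa=1$ of a general reformulation whose size is essentially optimal for every technology matrix. Three questions remain open. First, our semidefinite bound suffices for the dichotomy but does not determine the optimal exponent of $\kappa$. Second, the hard instances use large coefficients of polynomial encoding length, and we do not know whether the classification changes when all data are small integers. Third, if $T(x)$ varies with $x$ and $\kappa(T(x))$ stays polynomial, DRTSP over a polyhedron is solvable in polynomial time, but our single linear program needs a small common cover. We do not know whether a compact linear program always exists in that case.

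\end{document}
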